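\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{example}{Example}
\newtheorem{obs}[thm]{Remark}

\newcommand{\PI}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\la}{\lambda}

\begin{document}

\begin{frontmatter}
\title{Positive definite linear pencils: a short proof from the endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ and $B$ be bounded selfadjoint operators on a Hilbert space, with $B$
indefinite. Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a determined
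the real parameters $\la$ for which $A+\la B$ is positive definite. We derive
their theorem from the concavity of a quadratic polynomial in one real variable,
without the Krein--\v{S}mul'jan theorem. The argument also gives a sharp lower
bound for the pencil.
\end{abstract}
\end{frontmatter}

\section{Introduction}

When a quadratic function is minimized under one quadratic equality constraint,
the second order condition on the Lagrange multiplier leads to the following
question.

\begin{prob}\label{pb}
For bounded selfadjoint operators $A$ and $B$ on a Hilbert space $\HH$, with $B$
indefinite, describe the sets
\begin{align*}
I_\geq(A,B)&=\{\la\in\RR:\ A+\la B\ \text{is positive semidefinite}\},\\
I_>(A,B)&=\{\la\in\RR:\ A+\la B\ \text{is positive definite}\}.
\end{align*}
\end{prob}

For matrices the subject begins with Finsler \cite{F}, and the two sets are
studied in \cite{More,HLS}. One standard approach combines Dines' convexity
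theorem \cite{D} with a separating line, see the account in \cite{WSN}. In
Hilbert spaces, the Krein--\v{S}mul'jan theorem \cite{KS,AI} says that
$I_\geq(A,B)$ is nonempty exactly when the form of $A$ is nonnegative on the
neutral vectors of $B$, and that it is then a compact interval $[\la_-,\la_+]$.
Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite[Thm.~3.8]{GMM}
proved that $I_>(A,B)$ is nonempty exactly when the form of $A$ is uniformly
positive on those vectors, and that then $I_>(A,B)=(\la_-,\la_+)$. Our purpose is
to give a simpler proof of this last theorem.

The proof in \cite{GMM} finds one positive definite member of the pencil by
applying the Krein--\v{S}mul'jan theorem to $A-\alpha I$ and $B$. It reaches the
other members through a description of their nullspaces, an equivalence of norms
and Douglas' theorem on operator ranges. This second part can be replaced by a
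routine convexity argument, and the result is the shortest proof we know how to
assemble from earlier work. It still contains the whole proof of the
Krein--\v{S}mul'jan theorem. There one eliminates cross terms to compare the
quotients $\PI{Ax}{x}/\PI{Bx}{x}$ on the positive and negative cones of $B$, and
then chooses a multiplier between a supremum and an infimum.

In the proof below no quotients are compared, no cross term is computed and no
multiplier has to be constructed. The inequality which excludes $\la_+$ from
$I_>(A,B)$ also provides a direction of concavity. Along this direction, the
lower bound on the neutral vectors spreads to the whole nonnegative cone of $B$.
The endpoint $\la_-$ covers the nonpositive cone, and averaging the two endpoint
operators finishes the proof.

The ingredients have precedents. The perturbation of an endpoint by
$\alpha/\|B\|$ comes from \cite{GMM}, where it serves only to exclude that
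endpoint. Producing two neutral vectors from a positive and a negative one is the
classical first step towards the Krein--\v{S}mul'jan theorem, see \cite{AI} and
the proof of \cite[Thm.~2.4]{GMM2}. Moving along an approximate null vector until
the constraint is met is the device used for the ``hard case'' of trust region
problems \cite{MS}. For matrices, the maximum of the two endpoint forms appears
in the convex reformulations of such problems in \cite{JL,WK}. What we add is the
observation that a single approximate null vector at each endpoint already proves
that the pencil is definite, in any dimension.

Section \ref{prelim} fixes the notation and contains the only lemma we need. The
theorem is proved in Section \ref{pencils}. Section \ref{reg} recovers its
application in \cite{GMM} to a regularized least squares problem.

\section{Preliminaries}\label{prelim}

We write $\LL(\HH)$ for the bounded operators on a real or complex Hilbert space
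$\HH$. A selfadjoint $C\in\LL(\HH)$ is \emph{positive semidefinite} if
$\PI{Cx}{x}\geq0$ on $\HH$, and \emph{positive definite} if
$\PI{Cx}{x}\geq\alpha\|x\|^2$ on $\HH$ for some $\alpha>0$. It is
\emph{indefinite} if $\PI{Cx}{x}$ takes both signs. Its set of neutral vectors is
\[
Q(C)=\{x\in\HH:\ \PI{Cx}{x}=0\}.
\]

\begin{lema}\label{chord}
Let $B,C\in\LL(\HH)$ be selfadjoint, with $\PI{Cx}{x}\geq0$ for $x\in Q(B)$. If
some $z\in\HH$ satisfies $\PI{Bz}{z}<0$ and $\PI{Cz}{z}<0$, then
\[
\PI{Cx}{x}\geq0\qquad\text{whenever}\qquad\PI{Bx}{x}\geq0 .
\]
\end{lema}

\begin{proof}
Let $\PI{Bx}{x}\geq0$. The real polynomial $t\mapsto\PI{B(x+tz)}{x+tz}$ is
nonnegative at $0$ and tends to $-\infty$ as $t\to\pm\infty$, so it has zeros
$t_1\leq0\leq t_2$. The polynomial $t\mapsto\PI{C(x+tz)}{x+tz}$ is concave, and
it is nonnegative at $t_1$ and $t_2$. Hence it is nonnegative at $0$.
\end{proof}

\section{The range of definiteness of a linear pencil}\label{pencils}

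Put $P(\la)=A+\la B$. The following is the theorem of \cite{GMM}.

\begin{thm}\label{main}
Let $A,B\in\LL(\HH)$ be selfadjoint, with $B$ indefinite and
$I_\geq(A,B)=[\la_-,\la_+]$, where $\la_-\leq\la_+$. The set $I_>(A,B)$ is
nonempty if and only if, for some $\alpha>0$,
\begin{equation}\label{unif}
\PI{Ax}{x}\geq\alpha\|x\|^2\qquad\text{for all $x\in Q(B)$}.
\end{equation}
When this happens, $\la_-<\la_+$ and $I_>(A,B)=(\la_-,\la_+)$.
\end{thm}

\begin{proof}
The forms of $A$ and $P(\la)$ agree on $Q(B)$, so \eqref{unif} is necessary.

Take any $\alpha>0$ and put $\delta=\alpha/\|B\|$. Since $P(\la_+)$ is positive
semidefinite and $P(\la_+)+\delta B$ is not, there is $z\in\HH$ with
\begin{equation}\label{witness}
0\leq\PI{P(\la_+)z}{z}<-\delta\PI{Bz}{z}\leq\alpha\|z\|^2 .
\end{equation}
As $\alpha$ is arbitrary, $P(\la_+)$ is not positive definite. Replacing $B$ by
$-B$ interchanges the operators $P(\la_-)$ and $P(\la_+)$, and therefore
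\begin{equation}\label{incl}
I_>(A,B)\subseteq(\la_-,\la_+).
\end{equation}

Now let $\alpha$ satisfy \eqref{unif}. By \eqref{witness}, the forms of $B$ and
$C=P(\la_+)-\alpha I$ are both negative at $z$, so Lemma \ref{chord} applies.
Together with the same argument for $-B$, it gives
\begin{align*}
\PI{P(\la_+)x}{x}&\geq\alpha\|x\|^2\qquad\text{if $\PI{Bx}{x}\geq0$},\\
\PI{P(\la_-)x}{x}&\geq\alpha\|x\|^2\qquad\text{if $\PI{Bx}{x}\leq0$}.
\end{align*}
Every $x$ falls under one of these cases, and both $P(\la_\pm)$ are positive
semidefinite. Hence, for $0<s<1$,
\begin{equation}\label{bound}
P\big((1-s)\la_-+s\la_+\big)=(1-s)P(\la_-)+sP(\la_+)\geq\min\{s,1-s\}\,\alpha I .
\end{equation}
Thus $I_>(A,B)$ is nonempty and contains $(\la_-,\la_+)$. By \eqref{incl} the two
sets are equal, and in particular $\la_-<\la_+$.
\end{proof}

\begin{obs}
The completeness of $\HH$ was not used. The same proof applies to bounded
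Hermitian forms on any real or complex inner product space.
\end{obs}

The constant in \eqref{bound} cannot be improved for any $s$.

\begin{example}
For $m>0$, let $A=\operatorname{diag}(0,m)$ and $B=\operatorname{diag}(1,-m)$.
Then $P(s)=\operatorname{diag}(s,m(1-s))$ and $I_\geq(A,B)=[0,1]$. The set $Q(B)$
is given by $|x_1|^2=m|x_2|^2$, so \eqref{unif} holds with $\alpha=m/(m+1)$. For
$0<s<1$, the least eigenvalue of $\alpha^{-1}P(s)$ is
\[
\min\big\{s(1+\tfrac1m),\ (1-s)(1+m)\big\},
\]
and its infimum over $m>0$ is $\min\{s,1-s\}$.
\end{example}

The assumption $I_\geq(A,B)=[\la_-,\la_+]$ belongs to the statement in
\cite{GMM}, so the proof of Theorem \ref{main} is complete as it stands. Nor does
this assumption conceal any difficulty. It follows from \eqref{unif} by the
Krein--\v{S}mul'jan theorem, which is itself a quick consequence of Lemma
\ref{chord}.

\begin{prop}[Krein--\v{S}mul'jan]
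Let $A,B\in\LL(\HH)$ be selfadjoint, with $B$ indefinite and $\PI{Ax}{x}\geq0$ on
$Q(B)$. Then $I_\geq(A,B)=[\la_-,\la_+]$ for some real numbers $\la_-\leq\la_+$.
\end{prop}

\begin{proof}
Let $J_+$ and $J_-$ be the sets of those $\la$ for which the form of $P(\la)$ is
nonnegative on $\{x:\PI{Bx}{x}\geq0\}$ and on $\{x:\PI{Bx}{x}<0\}$, respectively.
Lemma \ref{chord}, with $C=P(\la)$, says that $J_+\cup J_-=\RR$. Neither set is
$\RR$, because $B$ is indefinite, so both are nonempty. Both are closed, $J_+$ is
stable under increasing $\la$, and $J_-$ is stable under decreasing $\la$. Hence
$J_+=[\la_-,\infty)$ and $J_-=(-\infty,\la_+]$, with $\la_-\leq\la_+$ since they
cover $\RR$. Their intersection is $I_\geq(A,B)$.
\end{proof}

\section{On the regularized least squares problem}\label{reg}

We finish with the consequence of Theorem \ref{main} drawn in
\cite[Section 4]{GMM}. For the terminology of Krein spaces see \cite{AI}.

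Let $T:\HH\to\KK$ and $V:\HH\to\EE$ be bounded operators into Krein spaces, whose
nullspaces satisfy $N(T)\cap N(V)=\{0\}$. Suppose that $A=T^\#T$ and $B=V^\#V$
are indefinite and that $I_\geq(A,B)=[\rho_-,\rho_+]$. This interval does not
contain $0$. For $\rho$ in it, $\KK\times\EE$ is a Krein space with the inner
product
\[
[(y,w),(y',w')]_\rho=[y,y']_\KK+\rho\,[w,w']_\EE ,
\]
and the operator $Lx=(Tx,Vx)$ satisfies $L^\#L=A+\rho B$. The range $R(L)$ is
called \emph{regular} if $R(L)+R(L)^{[\perp]}=\KK\times\EE$.

\begin{cor}
If $R(L)$ is regular for some $\rho\in[\rho_-,\rho_+]$, then $\rho_-<\rho_+$, and
the parameters in $[\rho_-,\rho_+]$ for which $R(L)$ is regular are exactly those
in $(\rho_-,\rho_+)$.
\end{cor}

\begin{proof}
Fix $\rho\in[\rho_-,\rho_+]$. Since $R(L)^{[\perp]}=N(L^\#)$, regularity means
that $R(L^\#L)=R(L^\#)$. This holds if $L^\#L$ is positive definite, because then
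$L^\#L$ is onto. Conversely, suppose that $R(L)$ is regular. Regular subspaces
are closed and $L$ is injective, so $L^\#$ is onto. Then $L^\#L$ is onto and
positive semidefinite, hence positive definite. Thus $R(L)$ is regular if and
only if $\rho\in I_>(A,B)$, and Theorem \ref{main} applies.
\end{proof}

\end{document}
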